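# A short proof of the recovery guarantee for phase retrieval with fixed shift length

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the error bound of Melnyk, Filbir and Krahmer for phase retrieval from local correlation measurements. As in their theorem, the signal has no zero entries, the lifted measurement operator is injective, and the shift length divides the signal length $d$ and is a proper divisor of the mask length $\delta$. The proof needs no spectral gap estimate and lowers the factor $(d/\delta)^2$ in the bound to $d/\delta$. We also give a short proof of injectivity for their exponential masks with distinct, sufficiently fast decay rates.**

## I. Introduction

### A. Phase Retrieval

A ptychographic experiment [1] scans a narrow beam across a specimen and records diffraction intensities at each position. After discretization, the specimen is a vector $x_0\in\mathbb C^d$, and the data are noisy values of $|\langle a,x_0\rangle|^2$ for known vectors $a$ of short support. The task is to recover $x_0$ up to a global phase.

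Block Phase Retrieval [2], [3], [4] first solves a linear system for the products of nearby entries of $x_0$. In the version of [3], it then finds the phases by the eigenvector method of Singer [5]. Melnyk, Filbir and Krahmer [6, Theorem II.2] proved a recovery guarantee for this method when the beam advances by several pixels at a time, building on [3] and on Preskitt's thesis [4]. This note gives a short, self-contained proof of their theorem.

### B. Local correlation measurements

Write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$, and read the indices of vectors in $\mathbb C^d$ modulo $d$. Throughout, $\delta\le d$, and the shift length $p$ divides both $d$ and $\delta$. Let $(S_\ell x)_k=x_{k+\ell}$. For masks $m_1,\dots,m_K\in\mathbb C^d$ supported in $[\delta]$, the measurements are

$$y_{\ell,j}=|\langle S_{\ell p}^*m_j,x_0\rangle|^2+\mathbf n_{\ell,j},\qquad \ell\in[d/p]_0,\ j\in[K],\tag{I.1}$$

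where $\mathbf n$ is an arbitrary noise vector.

The $\ell$-th position of the beam sees only the *window* $W_\ell=\{\ell p+1,\dots,\ell p+\delta\}$. We write $j\sim k$ if some window contains both $j$ and $k$, allowing $j=k$. Sums over $j\sim k$ run over ordered pairs. We use two properties of this relation.

**(W1)** Every $j$ has the same number $r=\min\{d,2\delta-p\}$ of indices $k\sim j$. Indeed, each window consists of $\delta/p$ consecutive blocks $\{\ell p+1,\dots,\ell p+p\}$. So these $k$ fill the block of $j$ and the $\delta/p-1$ blocks on either side of it.

**(W2)** Indices at circular distance at most $\delta-p$ are related. Indeed, $j$ is among the first $p$ elements of some window, and that window contains $j,\dots,j+\delta-p$.

### C. Recovery Algorithm

Let $T_\delta^p$ be the projection that keeps the matrix entries with $j\sim k$ and sets the others to zero. Let $\mathcal H^d$ denote the Hermitian $d\times d$ matrices. On the real vector space $T_\delta^p(\mathcal H^d)$ define

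$$\mathcal A(Z)_{\ell,j}=(S_{\ell p}^*m_j)^*Z\,(S_{\ell p}^*m_j),\qquad \sigma_{min}=\min_{\|Z\|_F=1}\|\mathcal A(Z)\|_2 .$$

With $X_0=T_\delta^p(x_0x_0^*)$, equation (I.1) reads $y=\mathcal A(X_0)+\mathbf n$. Put $\operatorname{sgn}\zeta=\zeta/|\zeta|$ for $\zeta\ne0$ and $\operatorname{sgn}0=0$, and apply $\operatorname{sgn}$ entrywise to vectors and matrices. For $\sigma_{min}>0$, the method studied in [6] is as follows.

**Algorithm 1** ([3], [4], [6]).

*Input:* the measurements $y$ and the parameters $\delta,p$. *Output:* an estimate $x\in\mathbb C^d$.

1. Let $X\in T_\delta^p(\mathcal H^d)$ solve $\mathcal A(X)=y$, in the least squares sense if necessary.
2. Set $\tilde X=\operatorname{sgn}X$.
3. Take any eigenvector $u$ for the largest eigenvalue of $\tilde X$, and set $\tilde x=\operatorname{sgn}u$.
4. Return $x_j=\sqrt{X_{jj}}\,\tilde x_j$ for $j\in[d]$.

If $X_{jj}<0$, we take the principal square root. In step 1, $\mathcal A(X-X_0)$ is the orthogonal projection of $\mathbf n$ onto the range of $\mathcal A$. Hence

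$$\|X-X_0\|_F\le\varepsilon:=\sigma_{min}^{-1}\|\mathbf n\|_2 .\tag{I.2}$$

## II. Results

### A. General recovery guarantee

**Theorem II.1.** *Let $p<\delta\le d$, with $p$ dividing $d$ and $\delta$. Assume that $\sigma_{min}>0$ and $\mu:=\min_j|(x_0)_j|>0$. Then for every noise vector $\mathbf n$ there is a $\theta\in[0,2\pi]$ such that the vectors $\tilde x$ and $x$ of Algorithm 1 satisfy*

$$\|\operatorname{sgn}x_0-e^{i\theta}\tilde x\|_\infty\le \frac{23}{\mu^2}\,\frac{\sqrt d}{\delta}\,\sigma_{min}^{-1}\|\mathbf n\|_2 ,\tag{II.1}$$

$$\|x_0-e^{i\theta}x\|_2\le 24\,\frac{\|x_0\|_2}{\mu^2}\,\frac{\sqrt d}{\delta}\,\sigma_{min}^{-1}\|\mathbf n\|_2 .\tag{II.2}$$

Theorem II.2 of [6] assumes in addition that $\delta\ge3p$ and $4\delta\le d$. It asserts that, for an absolute constant $C$,

$$\min_{\theta}\|x_0-e^{i\theta}x\|_2\le C\,\frac{\|x_0\|_\infty}{\mu^2}\Big(\frac d\delta\Big)^2\sigma_{min}^{-1}\|\mathbf n\|_2+Cd^{1/4}\sqrt{\sigma_{min}^{-1}\|\mathbf n\|_2}.\tag{II.3}$$

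Since $\|x_0\|_2\le\sqrt d\,\|x_0\|_\infty$ and $d/\delta\ge1$, inequality (II.2) gives (II.3) with $C=24$. It does so with $d/\delta$ in place of $(d/\delta)^2$ and without the second term.

A bound linear in the noise was obtained earlier by Preskitt and Saab [7, Theorem 1] for a different amplitude estimator. Its phase term carries the factor $d^2p/\delta^{5/2}$, which is smaller than $d/\delta$ when $\delta^{3/2}>dp$. We claim no improvement on [7] in that range.

### B. Exponential decay masks

To apply Theorem II.1 one needs masks with $\sigma_{min}>0$. Extending a construction from [2], the authors of [6] use the masks

$$(m_j^z)_k=(2\delta-1)^{-1/4}\,e^{-k/a_z}\,\omega^{(j-1)(k-1)},\qquad k\in[\delta],\tag{II.4}$$

where $\omega=e^{2\pi i/(2\delta-1)}$, $j\in[2\delta-1]$ and $z\in[p]$. Their result on these masks also has a short proof, which is independent of Theorem II.1.

**Theorem II.2.** *Let $p$ divide $d$ and $\delta$, with $\delta\le d$. Let $a_1,\dots,a_p>0$ be distinct, put $\rho_z=e^{-2/a_z}$, and assume that*

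$$\prod_{z=1}^p(1+\rho_z)<\frac32 .$$

*Then the operator $\mathcal A$ of the masks (II.4) is injective on $T_\delta^p(\mathcal H^d)$. Its rank is therefore $dr$, which equals $d(2\delta-p)$ when $2\delta-p\le d$.*

This contains [6, Theorem II.4], where $2\delta-p\le d$ is implicit in the dimension count. The hypotheses there are $a_z^{-1}-a_{z-1}^{-1}\ge\frac12\log2$ for $z\ge2$, and

$$a_1^{-1}\ge\frac p{p+1}(a_p^{-1}-a_1^{-1})+\frac{3\log p}{4(p+1)}+\frac{p+2}{p+1}\log2 .$$

They imply $\rho_z\le\rho_{z-1}/2$ and $a_1^{-1}\ge\frac{p^2+p+4}{2(p+1)}\log2\ge\frac32\log2$. Thus the $a_z$ are positive and distinct, $\rho_1\le1/8$, and $\prod_z(1+\rho_z)\le e^{1/4}<3/2$.

## III. Proofs

### A. Theorem II.1

The earlier proofs known to us pass through the spectral gap of the graph defined by $\sim$. In [6], the graph is diagonalized by a block Fourier transform, and its gap is bounded with the Dirichlet kernel estimates of [3, Lemma 2]. The phase error is then controlled by [3, Theorem 3], which rests on the Cheeger inequality for the connection Laplacian [8].

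The shortest earlier route we know replaces the Cheeger inequality by the energy comparison of Filbir, Krahmer and Melnyk [9, Corollary 3.2]. That route still needs the gap estimate, together with an orthogonal decomposition along the noiseless eigenvector. The recent perturbation bound [10, Lemma 3] also takes a spectral gap as input.

We avoid the gap by scaling the eigenvector so that its *largest entry equals one*. This bounds every entry, as the energy comparison requires. It also makes one entry exactly correct, and a short walk from that entry controls all the others. Step 1 below is the comparison [9, (17)] under this scaling, and (III.1) is essentially [9, (19)]. Step 2 is a path argument of the kind used for Poincaré inequalities [11]. Step 3 separates phases from amplitudes as in [3], [6].

*Proof.* For every $\zeta\in\mathbb C$,

$$|1-\operatorname{sgn}\zeta|^2\le2-2\operatorname{Re}\operatorname{sgn}\zeta\le4|1-\zeta|^2 .\tag{III.1}$$

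For $\zeta=0$ this reads $1\le2\le4$. Otherwise the first relation is an equality, and $|1-\operatorname{sgn}\zeta|\le|1-\zeta|+\big||\zeta|-1\big|\le2|1-\zeta|$.

Let $s=\operatorname{sgn}x_0$ and $H=\operatorname{diag}(s)^*\tilde X\operatorname{diag}(s)$. Thus $H_{jk}=\operatorname{sgn}\big(X_{jk}/(X_0)_{jk}\big)$ for $j\sim k$, and $H_{jk}=0$ otherwise. For any $c\ne0$, the vector $v=c\operatorname{diag}(s)^*u$ is a top eigenvector of the Hermitian matrix $H$. Choose $c$ so that

$$\|v\|_\infty=1=v_{j_0}\quad\text{for some } j_0 .$$

**Step 1: the energy of $v$ is small.** By (W1) and $|H_{jk}|\le1$, every $w\in\mathbb C^d$ satisfies

$$
\begin{aligned}
Q(w):=2r\|w\|_2^2-2w^*Hw&=\sum_{j\sim k}\Big(|w_j|^2+|w_k|^2-2\operatorname{Re}(\overline{w_j}H_{jk}w_k)\Big)\\
&\ge\sum_{j\sim k}|w_j-H_{jk}w_k|^2 .
\end{aligned}\tag{III.2}
$$

Being a top eigenvector, $v$ minimizes $Q(w)/\|w\|_2^2$. We compare it with the all-ones vector $\mathbb 1$. Since $\|v\|_2\le\|\mathbb 1\|_2$, inequalities (III.1) and (I.2) give

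$$Q(v)\le Q(\mathbb 1)=\sum_{j\sim k}(2-2\operatorname{Re}H_{jk})\le4\sum_{j\sim k}\Big|1-\frac{X_{jk}}{(X_0)_{jk}}\Big|^2\le\frac{4\varepsilon^2}{\mu^4}.$$

Put $E_j=\sum_{k:\,k\sim j}|v_j-v_k|^2$. Because $|v_k|\le1$, we have $|v_j-v_k|\le|v_j-H_{jk}v_k|+|1-H_{jk}|$. Square, sum, and apply (III.2) to $v$ and to $\mathbb 1$:

$$\sum_{j=1}^dE_j\le2Q(v)+2Q(\mathbb 1)\le\frac{16\varepsilon^2}{\mu^4}.\tag{III.3}$$

**Step 2: every entry of $v$ is close to one.** Let $j\sim k$. Sum the inequality $|v_j-v_k|^2\le2|v_j-v_n|^2+2|v_k-v_n|^2$ over the $\delta$ indices $n$ of a window containing $j$ and $k$. This gives

$$\delta\,|v_j-v_k|^2\le2E_j+2E_k .\tag{III.4}$$

As $p$ is a proper divisor of $\delta$, we have $\delta-p\ge\delta/2$. Given $j$, walk from $j_0$ to $j$ along a shortest arc in steps of length $\delta-p$, the last step possibly shorter. By (W2), this yields distinct indices $j_0\sim j_1\sim\dots\sim j_L=j$ with $L\le\lceil d/\delta\rceil\le2d/\delta$. Each index belongs to at most two steps. Hence the Cauchy–Schwarz inequality, (III.4) and (III.3) give

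$$|1-v_j|^2\le L\sum_{t=1}^L|v_{j_t}-v_{j_{t-1}}|^2\le\frac{4L}\delta\sum_{k=1}^dE_k\le\frac{128\,d\,\varepsilon^2}{\delta^2\mu^4}.$$

**Step 3: phases and amplitudes.** Let $e^{i\theta}=\operatorname{sgn}c$, so that $e^{i\theta}\tilde x_j=s_j\operatorname{sgn}v_j$. By (III.1) and $2\sqrt{128}<23$,

$$|s_j-e^{i\theta}\tilde x_j|=|1-\operatorname{sgn}v_j|\le2|1-v_j|\le\frac{23\sqrt d\,\varepsilon}{\delta\mu^2}.$$

This is (II.1). Next, $b_j=\sqrt{X_{jj}}$ has nonnegative real part, so

$$\big||(x_0)_j|-b_j\big|=\frac{|(X_0-X)_{jj}|}{\big||(x_0)_j|+b_j\big|}\le\frac{|(X_0-X)_{jj}|}{\mu}.$$

Insert both estimates into the identity

$$(x_0)_j-e^{i\theta}x_j=|(x_0)_j|\,(s_j-e^{i\theta}\tilde x_j)+\big(|(x_0)_j|-b_j\big)e^{i\theta}\tilde x_j$$

and use (I.2) to obtain

$$\|x_0-e^{i\theta}x\|_2\le23\,\frac{\|x_0\|_2\sqrt d}{\delta\mu^2}\,\varepsilon+\frac\varepsilon\mu .$$

Since $\|x_0\|_2\sqrt d\ge\mu d\ge\mu\delta$, this proves (II.2). ∎

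### B. Theorem II.2

The argument in [6] block-diagonalizes the measurement matrix and estimates singular values of perturbed Vandermonde matrices. We keep only the Fourier inversion in the modulation index $j$, used in [2] and [6]. We then look once more at a largest entry, as in the classical proof that strictly diagonally dominant matrices are invertible [12].

*Proof.* Suppose that $Z\in T_\delta^p(\mathcal H^d)$ is nonzero and $\mathcal A(Z)=0$. Then, for all $\ell$, $j$ and $z$,

$$\sum_{k,n\in[\delta]}\omega^{(j-1)(n-k)}\,e^{-(k+n)/a_z}\,Z_{\ell p+k,\,\ell p+n}=0 .$$

The $2\delta-1$ possible values of $t=n-k$ are distinct modulo $2\delta-1$. By Fourier inversion in $j$, the terms with any fixed $t$ sum to zero. Consequently, for $0\le t<\delta$, the polynomial

$$P_{\ell,t}(\xi)=\sum_{k=1}^{\delta-t}Z_{\ell p+k,\,\ell p+k+t}\;\xi^{k-1}$$

vanishes at the distinct points $\rho_1,\dots,\rho_p$.

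Since $Z$ is Hermitian, it has an entry of largest modulus of the form $Z_{\ell p+k,\,\ell p+k+t}$ with $1\le k\le k+t\le\delta$. Replacing $(\ell,k)$ by $(\ell+1,k-p)$ as long as $k>p$, with $\ell$ taken modulo $d/p$, we may assume that $k\le p$. The polynomial $P=P_{\ell,t}$ is then nonzero and has a coefficient of largest modulus in a degree below $p$.

Write $\prod_z(\xi-\rho_z)=\xi^p+R(\xi)$. The moduli of the coefficients of $R$ add up to $\prod_z(1+\rho_z)-1<1/2$. Factoring out the roots of $P$ gives

$$P=\xi^pG+RG$$

for some polynomial $G\ne0$. Let $g$ be the largest modulus of a coefficient of $G$. Every coefficient of $RG$ has modulus less than $g/2$. So the coefficients of $P$ in degrees below $p$ have modulus less than $g/2$, while some coefficient of $P$ has modulus greater than $g-g/2=g/2$. This is a contradiction.

The rank statement follows because $T_\delta^p(\mathcal H^d)$ has real dimension $dr$ by (W1). ∎

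## IV. Conclusions and further steps

The guarantee (II.3) follows from one comparison of Rayleigh quotients and one walk through overlapping windows. Neither the Cheeger inequality nor the spectrum of the window graph is needed. Under the assumptions of Theorem II.1, the argument also bounds the phase error in each entry and covers half-overlapping windows, $\delta=2p$.

We have not tried to optimize the power of $\delta$. Averaging over many walks in Step 2 is a natural way to attempt this. Another direction is to treat shift lengths that do not divide $\delta$, for which (W1) can fail.

## References

[1] F. Pfeiffer, *X-ray ptychography.* Nature Photonics **12** (2018), 9–17.

[2] M. A. Iwen, A. Viswanathan, Y. Wang, *Fast phase retrieval from local correlation measurements.* SIAM J. Imaging Sci. **9**(4) (2016), 1655–1688.

[3] M. A. Iwen, B. Preskitt, R. Saab, A. Viswanathan, *Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization.* arXiv:1612.01182 (2016).

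[4] B. Preskitt, *Phase retrieval from locally supported measurements.* PhD thesis, UC San Diego (2018).

[5] A. Singer, *Angular synchronization by eigenvectors and semidefinite programming.* Appl. Comput. Harmon. Anal. **30**(1) (2011), 20–36.

[6] O. Melnyk, F. Filbir, F. Krahmer, *Phase retrieval from local correlation measurements with fixed shift length.* Proc. Sampling Theory and Applications (SampTA) (2019).

[7] B. Preskitt, R. Saab, *Admissible measurements and robust algorithms for ptychography.* arXiv:1910.03027 (2019).

[8] A. S. Bandeira, A. Singer, D. A. Spielman, *A Cheeger inequality for the graph connection Laplacian.* SIAM J. Matrix Anal. Appl. **34**(4) (2013), 1611–1630.

[9] F. Filbir, F. Krahmer, O. Melnyk, *On recovery guarantees for angular synchronization.* arXiv:2005.02032 (2020).

[10] I. Guzel, A. D. McRae, R. Y. Zhang, *Spectral initialization and certification for power system angle estimation.* arXiv:2607.06762 (2026).

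[11] P. Diaconis, D. Stroock, *Geometric bounds for eigenvalues of Markov chains.* Ann. Appl. Probab. **1**(1) (1991), 36–61.

[12] O. Taussky, *A recurring theorem on determinants.* Amer. Math. Monthly **56**(10) (1949), 672–676.
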